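# A Short Proof of the Stability of Reward Inference under Misspecified Human Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that infers rewards from demonstrations must assume a model of the demonstrator, and that model is always somewhat wrong. Hong, Bhatia and Dragan (2023) state that, for strongly log-concave policies, the squared error in the inferred reward is at most a constant times the KL divergence between the demonstrator and the model. *How little does it take to prove this?* With exact demonstration statistics, one convexity inequality suffices: the learner minimizes a nonnegative, strongly convex function whose value at the true reward is the model error. With finitely many samples, the theorem follows from the fact that a likelihood ratio has mean one, which also reveals that its hypotheses are degenerate in that case. Our proof keeps the original constant, which is optimal, and avoids an invalid step in the original argument. We also derive finite-sample bounds that do not need the degenerate hypothesis.

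## 1 Introduction

Reward learning treats behavior as evidence about an objective. Interpreting that evidence requires a model of how people act, and errors in the model carry over to the inferred reward. The main theorem of Hong et al. (2023) limits this effect. If policies are $c$-strongly log-concave in the reward parameters, then the expected squared parameter error is at most $2/c$ times the KL divergence between the true and assumed policies.

The original proof compares two likelihoods at two parameter values. It applies log-concavity to each likelihood, combines the resulting bounds, converts the combination into a difference of divergences, and discards one of them. Yet the learner only ever optimizes one of these likelihoods. This suggests a question: *can the bound be read directly from the learner's own objective?*

We show that it can. We begin with two cautions: the term discarded in the original proof can have the wrong sign, and the identifiability assumption behind the theorem trivializes its finite-sample case. We then prove the theorem as stated, with the same constant. The substantive case uses one function and one application of convexity, and it needs neither identifiability nor log-concavity of the demonstrator. The entire proof is in Appendices C.1 and C.2, and the only inequality it imports is $D_{\mathrm{KL}}\ge 0$. Finally, we reuse the argument to obtain meaningful guarantees for finite datasets.

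## 2 Related Work

Inverse reinforcement learning (IRL) recovers rewards from demonstrations (Ng & Russell, 2000), often by maximum likelihood (Ziebart et al., 2008). The theorem studied here is due to Hong et al. (2023), and theirs is the only earlier proof of it that we know. Skalse & Abate (2023; 2024) characterize the misspecification that IRL tolerates under other notions of reward error. Their second paper questions the realism of the uniqueness and log-concavity assumptions of Hong et al. Schlaginhaufen & Kamgarpour (2026) prove $O(1/n)$ rates for entropy-regularized IRL under misspecification. In that setting they measure parameter error relative to the population risk minimizer, whereas our main concern is the distance from that minimizer to the true reward.

Our ingredients are classical. Misspecified maximum likelihood targets the KL projection of the truth onto the model (Huber, 1967; White, 1982). Strongly convex functions grow quadratically away from their minimizers (Nesterov, 2004), a fact we reprove. The mean of a likelihood ratio is the starting point of Wald's (1949) consistency proof. Our contribution is to observe that these facts give the whole theorem, and to clarify its finite-sample content. The sampling terms in our corollaries also come from standard arguments: the $\chi^2$ bound on empirical KL divergence (see Paninski, 2003), and control of an empirical minimizer by its gradient noise (see, e.g., Schlaginhaufen & Kamgarpour, 2026).

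## 3 Problem Setup

**Policies and data.** We use the setting of Hong et al. (2023). Reward parameters lie in a convex set $\Theta\subseteq\mathbb R^d$, and $\theta^*\in\Theta$ is the true parameter. The demonstrator $\pi^*(a\mid s;\theta)$ and the model $\tilde\pi(a\mid s;\theta)$ are densities with respect to a common measure on the action space $\mathcal A$. The demonstrator's distribution over the state space $\mathcal S$ is $w^*$. A dataset $\mathcal D$ consists of $n$ independent pairs with $s_t\sim w^*$ and $a_t\sim\pi^*(\cdot\mid s_t;\theta^*)$.

**Reward inference.** The learner returns
$$
\tilde\theta\in\arg\min_{\theta\in\Theta}L(\theta;\tilde\pi,\mathcal D),
\qquad
L(\theta;\pi,\mathcal D)=-\frac1n\sum_{t=1}^n\log\pi(a_t\mid s_t;\theta).
$$
We also allow $n=\infty$, meaning that the average is replaced by its expectation, as in the tabular experiments of Hong et al. In that case we take $\log\pi^*(a\mid s;\theta^*)$ to be integrable, so that the losses are defined.

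**Assumptions.** Hong et al. make two assumptions. The first is a standing assumption throughout their paper.

**Assumption 1.** *With probability one, $\theta^*$ is the unique minimizer of $L(\theta;\pi^*,\mathcal D)$.*

The original wording does not say for which datasets this must hold. Since the theorem averages over datasets, we read it as holding almost surely. Section 4 shows that the natural weaker readings make the theorem false.

**Assumption 2.** *There is $c>0$ such that, for $\pi\in\{\pi^*,\tilde\pi\}$ and all $s,a$, the function $\ell(\theta)=\log\pi(a\mid s;\theta)$ is finite and differentiable, and*
$$
\ell(\theta')\le\ell(\theta)+\nabla\ell(\theta)^\top(\theta'-\theta)-\frac c2\|\theta'-\theta\|_2^2
\qquad\text{for all }\theta,\theta'\in\Theta. \tag{1}
$$

This is the usual definition of strong log-concavity. The original display has a sign misprint in the linear term.

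**Model error.** The *weighted policy divergence* is
$$
d^{\mathsf w}_\pi=\mathbb E_{s\sim w^*}\big[D_{\mathrm{KL}}\big(\pi^*(\cdot\mid s;\theta^*)\,\|\,\tilde\pi(\cdot\mid s;\theta^*)\big)\big].
$$

## 4 The Bad News: A Gap and a Degenerate Case

The last step of the original proof (Hong et al., 2023, Appendix C.2) treats the mean of
$$
\log\frac{\pi^*(a\mid s;\tilde\theta)}{\tilde\pi(a\mid s;\tilde\theta)} \tag{2}
$$
as a KL divergence, and drops it as nonnegative. However, the actions are drawn at $\theta^*$, not at $\tilde\theta$. In Appendix A, both assumptions hold and the mean of (2) is strictly negative. So we cannot obtain a proof just by abbreviating the original one.

A second issue is that Assumption 1 forbids all sampling noise in the correctly specified estimator.

**Proposition 1.** *If $n<\infty$ and Assumptions 1 and 2 hold, then $\Theta=\{\theta^*\}$.*

One might hope to relax the assumption and keep the conclusion. Let $\hat\theta$ minimize $L(\theta;\pi^*,\mathcal D)$. We could drop Assumption 1, condition on the event $\hat\theta=\theta^*$, or substitute $\hat\theta$ for $\theta^*$ in the bound. A single example rules out all three options.

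**Proposition 2.** *For every even $n$, there is a one-state problem satisfying Assumption 2 in which $\pi^*$ and $\tilde\pi$ coincide at $\theta^*$ and at every possible value of $\hat\theta$, yet $\tilde\theta\ne\hat\theta=\theta^*$ with positive probability.*

Under each option, the example has zero policy divergence and positive expected reward error. Proposition 1 is proved in Appendix C.1, and the example is in Appendix B.

## 5 The Good News: One Inequality Suffices

We hold the demonstrator fixed at $\theta^*$ and let only the model's parameter vary:
$$
K(\theta)=\mathbb E_{s\sim w^*}\big[D_{\mathrm{KL}}\big(\pi^*(\cdot\mid s;\theta^*)\,\|\,\tilde\pi(\cdot\mid s;\theta)\big)\big].
$$

**Intuition.** Up to a constant, $K$ is the learner's expected loss, and $K(\theta^*)=d^{\mathsf w}_\pi$. If the minimizer of $K$ lies at distance $r$ from $\theta^*$, strong convexity forces $K$ to fall by at least $cr^2/2$ on the way there. Since $K$ cannot fall below zero, $cr^2/2\le d^{\mathsf w}_\pi$.

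Appendix C.2 turns this into a proof of the following statement.

**Theorem 3** (stated by Hong et al., 2023)**.** *Under Assumptions 1 and 2, for every $n\le\infty$,*
$$
\mathbb E_{\mathcal D}\big[\|\tilde\theta-\theta^*\|_2^2\big]\le\frac2c\,\mathbb E_{s\sim w^*}\big[D_{\mathrm{KL}}\big(\pi^*(\cdot\mid s;\theta^*)\,\|\,\tilde\pi(\cdot\mid s;\theta^*)\big)\big].
$$

For $n=\infty$, our proof uses only that $\tilde\pi$ satisfies (1). It never evaluates the demonstrator at a parameter other than $\theta^*$, so the term (2) does not arise. It also covers minimizers on the boundary of $\Theta$. The constant $2/c$ is attained in Appendix A.

### 5.1 Instantiating the argument for finite datasets

By Proposition 2, a finite-sample bound without Assumption 1 must include a sampling term. The same argument gives such bounds with the original constant. In both corollaries, $n<\infty$, Assumption 1 is dropped, and Assumption 2 is imposed on $\tilde\pi$ only. Proofs are in Appendix C.

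**Tabular problems.** Here we can treat the empirical action frequencies as the demonstrator.

**Corollary 4.** *If $\mathcal S$ and $\mathcal A$ are finite, then*
$$
\mathbb E_{\mathcal D}\big[\|\tilde\theta-\theta^*\|_2^2\big]\le\frac2c\left(d^{\mathsf w}_\pi+\frac{|\mathcal S|(|\mathcal A|-1)}{n}\right).
$$

**General problems.** For arbitrary spaces, the variance of the score controls the sampling error.

**Corollary 5.** *Suppose that $K$ is finite on $\Theta$ with minimizer $\bar\theta$, and that the covariance of $\nabla_\theta\log\tilde\pi(a_1\mid s_1;\bar\theta)$ has finite trace $\sigma^2$. Then*
$$
\mathbb E_{\mathcal D}\big[\|\tilde\theta-\theta^*\|_2^2\big]\le\left(\sqrt{\frac{2d^{\mathsf w}_\pi}{c}}+\frac{\sigma}{c\sqrt n}\right)^2.
$$

## 6 Discussion

**Summary.** The stability of reward inference is the quadratic growth of one nonnegative function. Seeing it this way shortens the proof and removes the invalid step. It also places the curvature requirement entirely on the model, which the designer can inspect.

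**Limitations and future work.** Strong log-concavity of the model remains restrictive, and it excludes parameterizations in which distinct rewards induce the same policy. Parameter distance may also be a poor guide to how differently two rewards rank policies (Skalse & Abate, 2024). A natural next step is to determine when $K$ grows quadratically in a distance between equivalence classes of rewards.

## A Example Where the Bound Is Attained

Take one state, $\mathcal A=\Theta=\mathbb R$, $\theta^*=0$ and $n=\infty$. For $b\neq0$, let
$$
\tilde\pi(\cdot\,;\theta)=\mathcal N(\theta,1/c),\qquad \pi^*(\cdot\,;\theta)=\mathcal N(\theta+b,1/c).
$$
Both assumptions hold, and $K(\theta)=\frac c2(\theta-b)^2$. Hence $\tilde\theta=b$, and both sides of Theorem 3 equal $b^2$.

The actions have law $\mathcal N(b,1/c)$, so the mean of (2) is
$$
\frac c2\,\mathbb E\big[(a-b)^2-(a-2b)^2\big]=-\frac{cb^2}{2}<0.
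$$

The same policies show that some condition on $\Theta$ is necessary. With $\Theta=\{0,1\}$ and $b=2/3$, the error is $1$ while the bound is $4/9$. The original proof leaves this condition implicit by setting gradients to zero at the minimizers, as one may at interior points. Our proof works if $\Theta$ is convex or if $\tilde\theta$ is interior, since it uses only small $\lambda$ below.

## B Example Where Relaxing Assumption 1 Fails

We prove Proposition 2. Take actions $(x,y)\in\{-1,1\}^2$, $\Theta=[-\frac12,\frac12]$ and $\theta^*=0$. Define
$$
\pi^*(x,y;\theta)=\frac{1+x\theta}{4},\qquad
\tilde\pi(x,y;\theta)=\frac{(1+x\theta)(1+\varepsilon y\,q(\theta))}{4},\qquad
q(\theta)=\prod_{k=-n}^{n}\Big(\theta-\frac{k}{2n}\Big).
$$
On $\Theta$, the second derivative of $\log(1+x\theta)$ is at most $-4/9$, and that of $\log(1+\varepsilon yq(\theta))$ tends uniformly to zero as $\varepsilon\to0$. So for small $\varepsilon>0$, both policies are positive probability distributions satisfying Assumption 2 with $c=1/3$.

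The estimate $\hat\theta$ is the sample mean of the $x_t$, clipped to $\Theta$. Thus $\hat\theta$ and $\theta^*$ are always roots of $q$, where the two policies coincide.

With positive probability, $\sum_tx_t=0$ and every $y_t=1$. On this event $\hat\theta=0$, while the derivative of $L(\cdot\,;\tilde\pi,\mathcal D)$ at the interior point $0$ is $-\varepsilon q'(0)\ne0$. Hence $\tilde\theta\ne0$. ∎

## C Proofs

### C.1 Proof of Proposition 1

Suppose that $\Theta$ contains some $\theta\ne\theta^*$. The densities are positive by Assumption 2, so the likelihood ratio
$$
\prod_{t=1}^n\frac{\pi^*(a_t\mid s_t;\theta)}{\pi^*(a_t\mid s_t;\theta^*)}
$$
has mean $1$: each factor has mean $1$ given $s_t$ and the earlier pairs. But Assumption 1 says that this ratio is almost surely less than $1$, a contradiction. ∎

This argument does not use independence, so it also covers data collected along trajectories.

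### C.2 Proof of Theorem 3

If $n<\infty$, then $\tilde\theta=\theta^*$ by Proposition 1. So let $n=\infty$, and assume $K(\theta^*)<\infty$, since otherwise there is nothing to prove. Because $K(\theta)=L(\theta;\tilde\pi,\mathcal D)-L(\theta^*;\pi^*,\mathcal D)$, the estimate $\tilde\theta$ minimizes $K$.

For $\lambda\in(0,1)$, let $u=(1-\lambda)\tilde\theta+\lambda\theta^*$. Apply (1) to $\tilde\pi$ at $\theta=u$, with $\theta'=\tilde\theta$ and $\theta'=\theta^*$ weighted by $1-\lambda$ and $\lambda$. The gradient terms cancel, and averaging over $(s,a)$ gives the second inequality in
$$
K(\tilde\theta)\le K(u)\le(1-\lambda)K(\tilde\theta)+\lambda K(\theta^*)-\frac c2\lambda(1-\lambda)\|\tilde\theta-\theta^*\|_2^2 .
$$
Subtract $K(\tilde\theta)$, divide by $\lambda$, and let $\lambda\to0$:
$$
\frac c2\|\tilde\theta-\theta^*\|_2^2\le K(\theta^*)-K(\tilde\theta). \tag{3}
$$
Since $K(\theta^*)=d^{\mathsf w}_\pi$ and $K(\tilde\theta)\ge0$, the theorem follows. ∎

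### C.3 Proof of Corollary 4

Let $N_s$ count the visits to $s$, let $\hat p_s$ be the empirical action distribution there, and write $p_s=\pi^*(\cdot\mid s;\theta^*)$. Sums over $s$ run over visited states. Up to a constant, $L(\theta;\tilde\pi,\mathcal D)$ equals
$$
K_{\mathcal D}(\theta)=\sum_s\frac{N_s}{n}D_{\mathrm{KL}}\big(\hat p_s\,\|\,\tilde\pi(\cdot\mid s;\theta)\big)\ge0 .
$$
The derivation of (3), with empirical averages, therefore gives
$$
\frac c2\|\tilde\theta-\theta^*\|_2^2\le K_{\mathcal D}(\theta^*)
=\frac1n\sum_{t=1}^n\log\frac{\pi^*(a_t\mid s_t;\theta^*)}{\tilde\pi(a_t\mid s_t;\theta^*)}+\sum_s\frac{N_s}{n}D_{\mathrm{KL}}(\hat p_s\,\|\,p_s).
$$
The first term has mean $d^{\mathsf w}_\pi$. For the second, the inequality $\log z\le z-1$ and the binomial variance formula give
$$
\mathbb E\big[D_{\mathrm{KL}}(\hat p_s\,\|\,p_s)\mid N_s\big]
\le\sum_{a:\,p_s(a)>0}\frac{\operatorname{Var}(\hat p_s(a)\mid N_s)}{p_s(a)}
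\le\frac{|\mathcal A|-1}{N_s}.
$$
Each visited state thus contributes at most $(|\mathcal A|-1)/n$ in expectation. ∎

### C.4 Proof of Corollary 5

Write $\ell(\theta)=\log\tilde\pi(a_1\mid s_1;\theta)$ and $L(\theta)=L(\theta;\tilde\pi,\mathcal D)$. Let $g_n=-\nabla L(\bar\theta)$ and $g=\mathbb E[g_n]$.

For any fixed $\theta\in\Theta$, the quotients $\big(\ell(\bar\theta+\lambda(\theta-\bar\theta))-\ell(\bar\theta)\big)/\lambda$ are integrable because $K$ is finite. Their means are nonpositive because $\bar\theta$ minimizes $K$. By concavity they increase as $\lambda\downarrow0$, so monotone convergence gives $g^\top(\theta-\bar\theta)\le0$.

Let $v=\tilde\theta-\bar\theta$. The derivation of (3) applied to $L$, followed by (1) at $\bar\theta$, gives
$$
\frac c2\|v\|_2^2\le L(\bar\theta)-L(\tilde\theta)\le g_n^\top v-\frac c2\|v\|_2^2 .
$$
Since $g^\top v\le0$, we have $c\|v\|_2^2\le(g_n-g)^\top v$. By Cauchy–Schwarz and independence,
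$$
\mathbb E\big[\|v\|_2^2\big]\le\frac{\mathbb E\big[\|g_n-g\|_2^2\big]}{c^2}=\frac{\sigma^2}{c^2n}.
$$
Finally, (3) applied to the minimizer $\bar\theta$ of $K$ gives $\|\bar\theta-\theta^*\|_2^2\le 2d^{\mathsf w}_\pi/c$. The triangle inequality in $L^2$ combines the two bounds. ∎
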